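# Local Gossip Weights over Directed Graphs: Lower Bounds and a Threshold at Radius √n

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When training data are spread over $n$ machines, the machines have to solve

$$\min_{\theta\in\mathbb R^d}\ \sum_{i=1}^n f_i(\theta) \tag{1}$$

by exchanging messages, sometimes over one-way links. For such networks Islamov [2022] proposed a preconditioned dual method, DiPGD. For pure averaging it reads $\Lambda^{k+1}=\Lambda^k-\eta\mathbf A\Lambda^k$ and needs $O(\chi\log(1/\epsilon))$ iterations, where $\chi=L/\mu$ is a condition number of the gossip matrix $\mathbf A$.

The matrix must have zero row and column sums. That report suggests computing edge weights from degrees and then rescaling the weights of each node to obtain balance. It warns that rescaling can affect the spectrum, but does not bound the effect. On undirected graphs, degree-based Metropolis weights always give $\chi=O(n^2)$.

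We ask how far this recipe can be improved on directed graphs. We replace the degree formula by an arbitrary deterministic rule that chooses fixed positive weights. Each node knows $n$ and sees the labelled graph within $r$ hops, in both directions. Rescaling is free. The best worst-case value of $\chi$ is governed by

$$K:=\min\{n,\ n^2/r^2\}. \tag{2}$$

| Strongly connected graphs | Worst-case $\chi$ of every rule is at least | Some rule guarantees |
|---|---|---|
| Eulerian | $c\,n^2K$ | $C\,n^2K$ |
| All | $c\,2^{cK}$ | $\exp(CK\log^C n)$ |
| All, with $r\le n^{1/3-\varepsilon}$ and $n$ large | $\frac12 n^{\varepsilon n/100}$ | $2n^{n+2}$ |

Here $c,C>0$ are absolute constants.

Every strongly connected graph has weights with $\chi\le 2n^2$. Nevertheless, every rule of radius at most $\sqrt n$ gives an exponential condition number on some graph, and a polynomial guarantee on all graphs requires $r=\Omega(n/\sqrt{\log n})$. Up to a factor $O(n^2)$, the last two lower bounds also limit the true convergence rates of DiPGD with any constant stepsize and of Push-Sum with the same weights.

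## 2 Literature overview

On undirected graphs, the degrees of neighbours suffice to design good weights. Ikeda et al. [2009] and Nonaka et al. [2010] obtain hitting time $O(n^2)$, and David and Feige [2018] obtain cover time $O(n^2)$. Olshevsky [2017] uses the corresponding spectral bound for Metropolis gossip.

Nedić et al. [2018] point out that the Metropolis method has no direct analogue on directed graphs. One remedy is Push-Sum, whose general guarantee involves a factor $n^n$ [Nedić and Olshevsky, 2015]. Another is iterative weight balancing [Gharesifard and Cortés, 2012]. Hendrickx and Tsitsiklis [2015] prove impossibility results for anonymous nodes that do not know their out-degrees. Sami and Twigg [2008] bound the communication needed to compute the stationary distribution of a given chain.

The closest lower bounds concern particular weights. For uniform weights, the ratio between stationary probabilities can be of order $(n-1)!$ [Aksoy et al., 2016]. Liang et al. [2023] construct mixing matrices with ratio $2^{n-1}$ and study the consequences for optimization. These examples leave open whether better local weights avoid the problem. Here the rule is chosen first and may be arbitrary. We know of no earlier trade-off between the radius and the condition number.

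We borrow several techniques. Indistinguishability arguments for local algorithms go back to Linial [1992]. Lattice graphs with directions in convex position were used for shortcuts and distance preservers by Hesse [2003] and Coppersmith and Elkin [2006]. Our upper bounds use loop erasure [Lawler, 1980] and ball carving [Awerbuch, 1985]. The carving is scheduled as in Ghaffari et al. [2017], using the decomposition of Rozhoň and Ghaffari [2020].

## 3 Flow reformulation

Let $\mathcal G=([n],\mathcal E)$, $n\ge3$, be a strongly connected directed graph without loops or parallel edges. Opposite edges are allowed. It is *Eulerian* if every node has equal in-degree and out-degree. Distances and balls always ignore edge directions.

Positive edge weights $w$ define a matrix $\mathbf W$ with $\mathbf W_{ij}=-w_{ij}$ on edges, $\mathbf W_{ii}=d_i:=\sum_jw_{ij}$, and zeros elsewhere. Up to scale there is a unique $\pi>0$ with $\pi^\top\mathbf W=0$. The rescaled gossip matrix is $\mathbf A=\operatorname{diag}(\pi)\mathbf W$. Put

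$$\varphi_{ij}:=\pi_iw_{ij},\qquad \nu_i:=\pi_id_i,\qquad p_{ij}:=w_{ij}/d_i.$$

The flow $\varphi$ is a *circulation*: the flow into any set of nodes equals the flow out of it. We call $\nu_i$ the *throughput* of node $i$. It is a stationary measure of the walk $p$, so an excursion of this walk from $i$ visits $j$ on average $\nu_j/\nu_i$ times. Balance also gives

$$x^\top\mathbf Ax=\frac12\sum_{(i,j)\in\mathcal E}\varphi_{ij}(x_i-x_j)^2. \tag{3}$$

As in [Islamov, 2022, Assumption 4.2], let $\mu$ and $L$ be the best constants in

$$x^\top\mathbf Ax\ge\mu\|x\|^2\quad(x\perp\mathbb 1),\qquad \|\mathbf Ax\|^2\le L\,x^\top\mathbf Ax,$$

and let $\chi:=L/\mu$. For a set $S$ of nodes, let $\varphi(S)$ be the total flow between $S$ and its complement, in both directions. Let $\sigma(S):=\min\{|S|,n-|S|\}$.

**Lemma 3.1.**

*(a) $\nu_{\max}\le L\le2\nu_{\max}$.*

*(b) If $\varphi(S)\ge\gamma\,\sigma(S)$ for all $S$, then $\mu\ge\gamma/n$.*

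*(c) Suppose that a directed path or cycle has $q\ge3$ edges and that its inner nodes have in-degree and out-degree one. If it carries flow $F$, then $\mu\le20F/q^2$.*

*(d) $\nu_{\max}/(2\nu_{\min})\le\chi\le2n^2\nu_{\max}/\varphi_{\min}$.*

*Proof.* These are standard estimates. Appendix A gives the details. □

**Remark 3.2.** *The quantity $\chi$ determines the best one-step contraction up to a constant. If $\mathbf I-\eta\mathbf A$ is non-expansive, then $0\le\eta\le2/L$. A vector $x\perp\mathbb 1$ attaining $\mu$ then satisfies $\|x-\eta\mathbf Ax\|^2\ge(1-4/\chi)\|x\|^2$. Theorem 4.3 of Islamov [2022] gives the factor $1-1/\chi$.*

### 3.1 Local choice of gossip matrix

Fix $n$ and an integer $1\le r\le n$. The *view* of node $i$ is the subgraph induced by the ball of radius $r$ around $i$, with its labels, its edge directions and the root $i$.

**Definition 3.3.** *An $r$-local rule is a function that maps the view of a node to positive weights on the edges leaving it. The function may depend on $n$ and $r$.*

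Any deterministic preprocessing that runs for fewer than $r$ communication rounds is such a rule, even with unbounded messages and two-way links. This generality strengthens our lower bounds. Our upper bounds use the full two-way view.

**Remark 3.4.** *With a view of the whole graph, use the familiar all-pairs routing: send one unit along a shortest directed path for every ordered pair of nodes. This is a positive circulation with $\nu_{\max}\le n^2$ and $\varphi(S)\ge n\sigma(S)$, so $\chi\le2n^2$. On the directed ring, Lemma 3.1 gives $\chi\ge n^2/20$ for all weights.*

## 4 Eulerian graphs

We begin with the simplest case. On an Eulerian graph unit weights are already balanced. They satisfy $\nu_{\max}\le n$ and $\varphi_{\min}=1$, so $\chi\le2n^3$.

### 4.1 Degree-based weights

Formula (5) of Islamov [2022] sets $w_{ij}=1/\max\{d_i^{\rm in},d_j^{\rm out}\}$, where the degrees count the node itself. This rule is 2-local. It can be much worse than unit weights.

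**Proposition 4.1.** *For every $m\ge1$ there is an Eulerian graph with $n=4m+1$ nodes and out-degrees at most three on which these weights, after rescaling, give $\chi\ge\frac12(4/3)^{m-1}$.*

*Proof.* Take the triangles $u_i\to u_{i+1}\to v_i\to u_i$ for $i=1,\dots,m$. Attach two leaves to each $v_i$ by pairs of opposite edges. The cycles meet only at cut vertices, so $\varphi$ has a constant value $F_i$ on triangle $i$.

For $i<m$, the edges from $u_{i+1}$ to $u_{i+2}$ and to $v_i$ have weights $1/3$ and $1/4$. Hence $F_{i+1}=\frac43F_i$. Since $\nu_{u_1}=F_1$ and $\nu_{u_{m+1}}=F_m$, Lemma 3.1(d) applies. □

### 4.2 The best local rule

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge3$ and $1\le r\le n$.*

*(a) Every $r$-local rule, followed by rescaling, gives $\chi\ge c\,n^2K$ on some Eulerian graph with $n$ nodes.*

*(b) Some $r$-local rule gives balanced weights with $\chi\le C\,n^2K$ on every Eulerian graph with $n$ nodes.*

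*Proof.* For (a) we split a wide flow repeatedly and hide a long path in the branch that receives the least. For (b) we erase local loops from closed trails and then restore connectivity. See Appendices B and C. □

Thus unit weights have the optimal worst-case order $n^3$ until $r$ reaches $\sqrt n$. Beyond that point the optimal order is $n^4/r^2$. The undirected guarantee $O(n^2)$ requires $r=\Omega(n)$.

## 5 General graphs

### 5.1 Lower bound

**Theorem 5.1.** *Let $n\ge3$, $1\le r\le n$ and $\Delta:=2^{K/800-4}$. For every $r$-local rule there is a strongly connected graph on $n$ nodes with the following properties.*

*(a) The rescaled matrix has $\chi\ge\Delta/2$.*

*(b) For every positive diagonal matrix $\Gamma$ and every real $\eta$, the matrix $\Gamma\mathbf W$ has an eigenvalue $\lambda\ne0$ with*

$$|1-\eta\lambda|\ge1-4n^2/\Delta. \tag{4}$$

*If $0<\varepsilon\le1/3$, $r\le n^{1/3-\varepsilon}$ and $n\ge n_0(\varepsilon)$, the same holds with $\Delta=n^{\varepsilon n/100}$.*

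*Proof.* The hard graph contains a directed grid whose outside connections are hidden behind long paths. The rule may see the whole grid, but it cannot tell whether progress requires following the rows or the columns. One of these choices costs a constant factor per grid node. The full argument is in Appendix D. □

**Remark 5.2.** *With $\Gamma=\operatorname{diag}(\pi)$, inequality (4) bounds the asymptotic convergence factor of DiPGD for every constant stepsize.*

*Push-Sum with the same relative weights and arbitrary self-weights iterates a column-stochastic matrix $(\mathbf I-\Gamma\mathbf W)^\top$. The real and imaginary parts of its eigenvector for $1-\lambda$ have mean zero, and its normalizing variables are at most $n$. So (4) also bounds its worst-case asymptotic convergence factor.*

### 5.2 A nearly matching rule

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $n\ge3$ and $1\le r\le n$, some $r$-local rule followed by rescaling gives*

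$$\chi\le\exp(CK\log^Cn)$$

*on every strongly connected graph with $n$ nodes. Unit weights followed by rescaling give $\chi\le2n^{n+2}$.*

*Proof.* We remove about $n/r$ nodes so that every remaining piece is visible to its members. Inside the pieces we choose weights that lose a polynomial factor only when the set of removed nodes lying upstream changes. See Appendix E. □

Theorems 5.1 and 5.3 determine the logarithm of the optimal condition number up to polylogarithmic factors. For $r\le n^{1/3-\varepsilon}$ with $\varepsilon$ fixed, they determine it up to a constant factor.

## 6 Future work

The trade-off is tight up to constants on Eulerian graphs. On general graphs a polylogarithmic gap remains in the exponent. In particular, we do not know whether some radius $o(n)$ suffices for a polynomial condition number.

Theorem 4.2 concerns $\chi$ and the one-step contraction. The best asymptotic rate on Eulerian graphs may follow a different trade-off. Our lower bounds also leave open randomized rules, signed weights, and weights that keep adapting during the run.

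## A Proof of Lemma 3.1

(a) By Cauchy–Schwarz, $(\mathbf Ax)_i^2\le\nu_i\sum_j\varphi_{ij}(x_i-x_j)^2$. Summing and using (3) gives $L\le2\nu_{\max}$. For a coordinate vector $e_i$ we have $\|\mathbf Ae_i\|^2\ge\nu_i^2$ and $e_i^\top\mathbf Ae_i=\nu_i$, so $L\ge\nu_i$.

(b) We use the sorting argument of Fiedler [1972]. Let $x\perp\mathbb 1$ with $x_1\le\dots\le x_n$. Put $\delta_k=x_{k+1}-x_k$ and $E=\sum_k\min\{k,n-k\}\delta_k^2$.

The square $(x_i-x_j)^2$ is at least the sum of the $\delta_k^2$ between $i$ and $j$. Thus (3) gives $x^\top\mathbf Ax\ge\gamma E/2$.

Let $m=\lceil n/2\rceil$. By Cauchy–Schwarz, $(x_i-x_m)^2$ is at most $n/2$ times the sum of the $\delta_k^2$ between $i$ and $m$. Hence $\|x\|^2\le\sum_i(x_i-x_m)^2\le nE/2$.

(c) Give the $t$-th node of the path the value $\sin(t\alpha)$ for $0\le t\le q$, where $\alpha$ is one $q$-th of a full turn. Give all other nodes the value zero. Then $x\perp\mathbb 1$ and

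$$x^\top\mathbf Ax=F(1-\cos\alpha)\|x\|^2\le\frac{20F}{q^2}\|x\|^2.$$

(d) The vector $e_i-\mathbb 1/n$ shows that $\mu\le2\nu_i$. Part (b) with $\gamma=\varphi_{\min}/n$ gives $\mu\ge\varphi_{\min}/n^2$. Combine these bounds with (a). □

## B Lower bound for Eulerian graphs

We prove Theorem 4.2(a). If $K<2500$, the directed ring suffices by Remark 3.4. Otherwise let $k$ be the largest power of two with $k\le\sqrt K/50$.

We build the graph in stages, giving new nodes unused labels from $[n]$. At every stage we apply the same rule, extended arbitrarily to any views on which it is undefined.

**Initial graph.** A *pipe of width $m$* has $2r+2$ layers of $m$ nodes, with all $m^2$ edges from each layer to the next. Its *middle edges* go from layer $r+1$ to layer $r+2$.

Start with a pipe of width $k$ and a hub $h$. Join $h$ to each node of the first layer by $k$ paths of length two. Join each node of the last layer to $h$ in the same way. All these paths have distinct new middle nodes. The graph is Eulerian and strongly connected, and deleting $h$ makes it acyclic.

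**Splitting.** To split a pipe of even width $m$, delete its middle edges and add four new pipes of width $m/2$. Join half of layer $r+1$ completely to the first layers of two new pipes. Join the other half completely to the first layers of the other two. Join the four last layers to layer $r+2$ symmetrically.

Old nodes keep their degrees, and new nodes have in-degree and out-degree $m/2$. The three properties of the initial graph are preserved.

Define the *share* of a pipe as the probability that an excursion from $h$ enters its first layer. It depends only on the weights chosen outside that pipe. Every node outside is at distance at least $r+1$ from both middle layers. Splitting the pipe or subdividing a middle edge therefore leaves those nodes' views unchanged, and so preserves the share.

An excursion that enters a split pipe enters exactly one of the four new pipes. One of them thus has at most a quarter of the share. Split that pipe next and continue. We end with a pipe of width one and share at most $1/k^2$.

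**The long path.** So far the number of nodes is at most

$$1+2k^2+5k(2r+2)\le1+2k^2+20kr\le n/2.$$

Subdivide the middle edge of the final pipe using all remaining labels. This creates a path with at least $n/2$ edges and flow at most $\nu_h/k^2$. Lemma 3.1(a) and (c) give $\chi\ge k^2n^2/80$. Since $k\ge\sqrt K/100$, the claim follows. □

## C Upper bound for Eulerian graphs

We prove Theorem 4.2(b). For $r\le10\sqrt n$, unit weights suffice. Otherwise put $m=\lfloor r/10\rfloor$, so that $r/20\le m\le n$. All choices below are made by a fixed convention based on labels.

Call an edge *short* if it lies on a directed cycle contained in some ball of radius $m$. We construct two circulations of small throughput. The first gives weight one to every edge that is not short. The second handles cuts crossed only by short edges.

### C.1 Erasing local loops

At each node, pair the incoming edges with the outgoing edges in label order. This partitions $\mathcal E$ into closed trails.

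Let a particle follow such a trail. At each visit to $v$ it waits for time $1/\deg(v)$, where $\deg$ is the out-degree, and it crosses edges instantly. Each trail becomes a circle of time. The disjoint union $\Omega$ of these circles has total length $n$.

Put $\tau=m^2/(4n)$. In time $\tau$ the particle stays within distance $m$ of its starting node. To see this, let $V_j$ be the set of nodes at distance $j$ from that node. A node of $V_j$ has out-degree at most $s_j:=|V_{j-1}|+|V_j|+|V_{j+1}|$. Reaching $V_{m+1}$ requires a full wait in each of $V_1,\dots,V_m$, which takes at least

$$\sum_{j=1}^m\frac1{s_j}\ge\frac{m^2}{\sum_{j=1}^m s_j}\ge\frac{m^2}{3n}>\tau.$$

For $t\in\Omega$, take the walk travelled during $(t,t+\tau]$ and erase its cycles as they appear. Let $P_t$ be the indicator of the edges of the remaining simple path. Define

$$\varphi^0:=\frac1\tau\int_\Omega P_t\,dt.$$

The shift $t\mapsto t+\tau$ preserves length, so the starts and ends of these paths have the same distribution. Hence $\varphi^0$ is a circulation. The paths are simple, so its throughput is at most $n/\tau=4n^2/m^2$.

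Before erasure, the number of traversals of any given edge integrates to $\tau$. Only short edges are erased. Therefore

$$\varphi^0_e=1\quad\text{for every edge $e$ that is not short.} \tag{5}$$

Every walk contributing to $\varphi^0_{ij}$ stays within distance $2m$ of $i$. This weight is thus determined by the ball of radius $2m+1\le r$ around $i$.

### C.2 Restoring connectivity

Take an ordered pair $u\ne v$ at distance at most $3m$. Let $B$ be the ball of radius $5m$ around $u$, and consider the strongly connected components of the graph induced by $B$.

Project a shortest undirected path from $u$ to $v$ onto these components and erase its loops. We obtain distinct components $C_1,\dots,C_q$. Consecutive components are joined by an edge $e_j$ of the original path, with ends $y_j\in C_j$ and $x_{j+1}\in C_{j+1}$. Put $x_1=u$ and $y_q=v$.

No $e_j$ is short. A cycle witnessing shortness would lie in $B$ and would merge $C_j$ with $C_{j+1}$.

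In each $C_j$, send one unit along a simple directed path from $x_j$ to $y_j$, and one unit along a simple directed path back. The sum $\psi^{uv}$ is a circulation with throughput at most two.

Suppose that a set $S$ separates $u$ from $v$ and is crossed only by short edges. Then no $e_j$ crosses it, so it separates some $x_j$ from $y_j$. Hence

$$\psi^{uv}(S)\ge2. \tag{6}$$

Our rule is

$$w_e:=\frac1n+\varphi^0_e+\frac1{m^2}\sum_{u,v}\psi^{uv}_e.$$

It uses views of radius $10m\le r$. Since the graph is Eulerian, $w$ is a positive circulation. Its throughput is at most $7n^2/m^2$.

### C.3 Cuts

We claim that $w(S)\ge\sigma(S)/n$ for every $S$. If an edge that is not short crosses $S$, this follows from (5). Otherwise, by (6), it suffices to find $m^2\sigma(S)/(2n)$ separated pairs at distance at most $3m$.

Every ball of radius $m$ has at least $m$ nodes. Colour a node red if its ball contains at least $m/2$ nodes of $S$, and blue otherwise. The ball of a blue node contains at least $m/2$ nodes outside $S$.

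If all nodes have the same colour, every node on one side of the cut has at least $m/2$ partners on the other side. This gives at least $\sigma(S)m/2$ pairs.

If both colours occur, a red node is adjacent to a blue node. Their balls give at least $m^2/4$ separated pairs at distance at most $2m+1\le3m$.

Both counts are at least $m^2\sigma(S)/(2n)$, which proves the claim. Lemma 3.1 now gives $\mu\ge1/n^2$ and $\chi\le14n^4/m^2=O(n^2K)$. □

## D Lower bound for general graphs

Let $B$ be a finite set of lattice points and let $\mathcal D$ be a set of $D\ge2$ lattice vectors. Assume that every $s\in\mathcal D$ has a linear functional $g_s$ with

$$g_s(s)=0,\qquad g_s(s')>0\quad\text{for all }s'\in\mathcal D\setminus\{s\}. \tag{7}$$

An *$s$-line* is a maximal progression $x,x+s,x+2s,\dots$ in $B$. Let $q$ be the total number of lines in all directions. Let $N$ be the number of $x\in B$ with $x+\mathcal D\subseteq B$.

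**Lemma D.1.** *If $2|B|+8qr+3\le n$, then both conclusions of Theorem 5.1 hold with $\Delta=D^N$.*

### D.1 The graph

Join consecutive points of every line by a directed edge. Give each line an *entry tail* leading into its first point and an *exit tail* leaving its last point. Each tail is a directed path on $r+1$ new nodes. Every point of $B$ now has exactly one outgoing edge in each direction. Add two more nodes $a$ and $b$.

Choose $s\in\mathcal D$. List the $s$-lines as $\ell_1,\dots,\ell_m$ in non-increasing order of $g_s$. By (7), an edge inside $B$ in any other direction leads to an earlier line. Add the following edges at the free ends of the tails:

- from $a$ to the entry tail of $\ell_1$;
- from the exit tail of $\ell_i$ to the entry tail of $\ell_{i+1}$, for $i<m$;
- from the exit tail of $\ell_m$ to $b$;
- from $b$ to every entry tail of the other directions;
- from every exit tail of the other directions to $a$.

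The result is strongly connected. Following the $s$-lines from $a$ reaches all of $B$ and $b$, and hence every tail. Following another direction from any point of $B$ leads back to $a$.

Take two copies of this graph, each with its own choice of $s$, and identify their nodes $b$. This uses at most $2|B|+8qr+3$ nodes. Subdivide an edge leaving $b$ to reach exactly $n$ nodes.

Fix all labels before choosing the two directions. The free ends of the tails are at distance $r+1$ from $B$. The views of the points of $B$ are therefore independent of both choices. In each copy, the rule thus fixes the probability $p_s(x)$ of leaving $x\in B$ in direction $s$ before we choose the wiring.

### D.2 Flow along a line

Work in one copy, wired in direction $s$. Let $F_0=\nu_a$, and let $F_i$ be the flow along the exit tail of $\ell_i$. The entry tail of $\ell_i$ carries $F_{i-1}$.

Let $U_i$ consist of:

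- the exit tail of $\ell_i$, and all later $s$-lines with their tails;
- the node $b$, the subdividing nodes, and the entry tails of the other directions;
- the other copy.

The only edge entering $U_i$ goes from the last point of $\ell_i$ to its exit tail. By balance, the total flow leaving $U_i$ is $F_i$.

Write $\ell_i=(x_1,\dots,x_t)$. Let $y_j$ be the flow entering $x_j$ in directions other than $s$. All this flow comes from $U_i$, so $\sum_jy_j\le F_i$. Conservation along the line gives

$$F_i=F_{i-1}\prod_{k=1}^tp_s(x_k)+\sum_{j=1}^ty_j\prod_{k=j}^tp_s(x_k)\le F_{i-1}\prod_{k=1}^tp_s(x_k)+F_i\,p_s(x_t).$$

Rearranging and multiplying over the lines, we get

$$\frac{F_m}{F_0}\le\rho_s:=\frac{\prod_{x\in B}p_s(x)}{\prod_{x\in B:\ x+s\notin B}\bigl(1-p_s(x)\bigr)}. \tag{8}$$

### D.3 Choice of the direction

Consider the contribution of one point $x$ to $\prod_{s\in\mathcal D}\rho_s$.

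If $x+\mathcal D\subseteq B$, it contributes $\prod_sp_s(x)\le D^{-D}$, by the inequality of arithmetic and geometric means.

Any other point contributes at most $\prod_sp_s(x)/(1-p_s(x))\le1$. Indeed, order the directions cyclically and bound $1-p_s(x)$ below by the probability of the next direction.

Hence $\prod_s\rho_s\le D^{-DN}$, and some direction has $\rho_s\le D^{-N}=1/\Delta$. Use such a direction in each copy. Both $F_0$ and $F_m$ are throughputs of nodes, so (8) and Lemma 3.1(d) prove conclusion (a).

### D.4 Spectrum

Put $\mathbf M=\Gamma\mathbf W$. By rescaling $\eta$, we may assume that the largest diagonal entry of $\mathbf M$ is one. Then $\mathbf I-\mathbf M$ is an irreducible stochastic matrix. Its moves follow $p$, with additional holding at the nodes.

Let $\theta$ be its stationary distribution, and let $T_v$ be the hitting time of $v$, counted from time zero. Kemeny's identity for finite irreducible chains [Hunter, 2014] states that, for every starting node $u$,

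$$\sum_v\theta_v\,\mathbb E_uT_v=\sum_{\lambda\ne0}\frac1\lambda. \tag{9}$$

The right side runs over the nonzero eigenvalues of $\mathbf M$, with multiplicity.

In either copy, an excursion of $p$ from $a$ can reach $b$ only through the last exit tail. This has probability at most $F_m/F_0\le1/\Delta$. Therefore $\mathbb E_aT_b\ge\Delta$.

One of the two copies, including $b$, has $\theta$-mass at least $1/2$. Start from the node $a$ of the other copy. Every path to the heavy copy passes through $b$, so the left side of (9) is at least $\Delta/2$. Thus some eigenvalue satisfies $0<|\lambda|\le2n/\Delta$.

If $|\eta|\le2n$, this eigenvalue gives (4). Otherwise we use $\operatorname{tr}\mathbf M\ge1$, which provides an eigenvalue with $|\lambda'|\ge1/n$. Then $|1-\eta\lambda'|\ge1$. This proves Lemma D.1. □

### D.5 Proof of Theorem 5.1

**The square grid.** If $K<400$, then $\Delta<1$ and the claims are trivial. Otherwise take

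$$T=\lfloor\sqrt K/20\rfloor,\qquad B=[T]^2,\qquad\mathcal D=\{(1,0),(0,1)\}.$$

The coordinate functionals satisfy (7). We have $q=2T$ and $N=(T-1)^2\ge K/800-4$. The size condition holds because

$$2T^2+16Tr+3\le n/200+4n/5+3\le n.$$

Lemma D.1 gives the first statement.

**Many directions.** Let $r\le n^{1/3-\varepsilon}$. Take $D=\lfloor n^{\varepsilon/3}\rfloor$, $T=\lfloor n^{1/3}/(3D)\rfloor$ and

$$B=[T]\times[TD]\times[TD^2],\qquad\mathcal D=\{(1,j,j^2):j\in[D]\}.$$

The functional $g_j(x)=j^2x_1-2jx_2+x_3$ takes the value $(j-k)^2$ at $(1,k,k^2)$, so (7) holds.

Here $N=(T-1)^3D^3$. Each direction has at most $|B|-N\le3T^2D^3$ lines, so $q\le3T^2D^4$. For large $n$ we have $T\ge Dr$, and therefore

$$2|B|+8qr+3\le26T^3D^3+3\le n.$$

Finally, $N\log D=(1+o(1))\frac{\varepsilon}{81}n\log n$. Thus $D^N\ge n^{\varepsilon n/100}$ for large $n$. □

## E Upper bound for general graphs

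We prove Theorem 5.3. With unit weights, every edge satisfies $\nu_j\ge\varphi_{ij}\ge\nu_i/n$. Hence $\varphi_{\min}\ge n^{-n}\nu_{\max}$, and Lemma 3.1(d) gives $\chi\le2n^{n+2}$. This settles the theorem when $r\le\sqrt n$ or $n$ is bounded. From now on $r>\sqrt n$ and $n$ is large.

### E.1 A locally computable separator

We use Theorem 1.2 of Rozhoň and Ghaffari [2020]. It concerns undirected $n$-node graphs with distinct $O(\log n)$-bit labels and unbounded messages between neighbours. It gives a deterministic algorithm that, in $\operatorname{poly}(\log n)$ rounds, colours the nodes with $O(\log n)$ colours so that every monochromatic component has diameter $O(\log n)$.

Fix an integer $\rho\ge\ln n$. Start with $Z=\{1\}$ and all other nodes active. To *carve* at an active node, let $B_t$ be its ball of radius $t$ in the graph induced by the active nodes. Take the least $t$ with

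$$|B_{t+1}|\le n^{1/\rho}|B_t|.$$

Then $t<\rho$, since otherwise $|B_\rho|>n$. Deactivate $B_{t+1}$ and add $B_{t+1}\setminus B_t$ to $Z$.

When no active nodes remain, the carved sets $B_t$ are the connected components of $\mathcal G-Z$, ignoring directions. Each has diameter less than $2\rho$, and

$$k:=|Z|\le1+(n^{1/\rho}-1)n\le1+2n\ln n/\rho.$$

To carry this out locally, apply the cited theorem to the graph that joins nodes at distance at most $3\rho$. Process the colours in turn. Each monochromatic component carves at its still active nodes in label order. A carving involves only nodes within distance $\rho$ of its centre, so different components of one colour do not interact.

Finally, every node outside $Z$ learns its component of $\mathcal G-Z$ and all edges incident to it. The whole procedure is determined by views of radius $C_0\rho\log^{C_0}n$, for an absolute constant $C_0$.

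Choose $\rho=\lfloor r/(C_0\log^{C_0}n)\rfloor$, which exceeds $\ln n$ for large $n$. Then

$$k\le(n/r)\operatorname{poly}(\log n). \tag{10}$$

### E.2 The weights

For $v\notin Z$, let $Z(v)$ be the set of $z\in Z$ that have a directed path to $v$ containing no other node of $Z$. This set is nonempty. Along an edge $(u,v)$ with both ends outside $Z$, we have $Z(u)\subseteq Z(v)$.

Call an edge *level* if both ends lie outside $Z$ and their sets are equal. A *source* is a strongly connected component of the graph of level edges on $[n]\setminus Z$ that no level edge enters.

Edges leaving nodes of $Z$ get weight one. The other weights are sums over the following walks, counted with multiplicity.

1. For each edge $e$ leaving a node outside $Z$, take a walk that starts in a source and contains $e$. All its edges are level except the last, which is not. Give it weight $1$.
2. For each source with more than one node, take a closed walk inside it that visits all its nodes and has length at most $n^2$. Give it weight $2n^4$.

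A walk of the first kind exists with length at most $2n$. Follow a simple level path from a source to the tail of $e$, and cross $e$. If $e$ is level, follow a shortest directed path to $Z$ and stop after its first non-level edge.

These choices involve only one component of $\mathcal G-Z$ and its incident edges. Making them by a fixed convention gives an $r$-local rule.

All weights are at least one. Walks of the first kind contribute at most $2n^3$ in total, and $d_v\le4n^6$ for every $v$. Since $\pi_vd_v\ge\pi_uw_{uv}$, every edge $(u,v)$ satisfies

$$\pi_v\ge\pi_u/(4n^6). \tag{11}$$

### E.3 Estimates inside a class

Let $U$ be a *class*: the set of all nodes outside $Z$ with a given value of $Z(v)$. Every edge inside $U$ is level. We prove three facts.

**(i) Within a source, the values of $\pi$ differ by a factor of at most $3$.** Sort them as $\pi_1\le\pi_2\le\cdots$. Let $S$ be a proper subset of the source consisting of its first $t\ge1$ nodes. The closed walk enters and leaves $S$ the same number $h\ge1$ of times. Balance gives

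$$\pi_{t+1}\cdot2n^4h\le\pi_t\,(2n^4h+2n^3).$$

Multiplying over $t$ bounds the ratio by $(1+1/n)^n<3$.

**(ii) The minimum of $\pi$ on $U$ is attained in a source.** Let $v\in U$ lie in no source. No chosen walk starts at $v$, and each walk that arrives by a level edge continues. So the level edges entering $v$ have total weight $d_v$. Balance gives

$$\pi_vd_v\ge\sum_{(u,v)\text{ level}}\pi_uw_{uv}.$$

If $v$ is a minimizer, all its level in-neighbours are therefore minimizers too. Following a level path backwards leads to a source.

**(iii) If $J$ is the total flow entering $U$, then $\max_U\pi\le nJ$.** Sort the values as $\pi_1\ge\dots\ge\pi_{|U|}$ and put $\pi_{|U|+1}=0$. Let $S$ be the first $t$ nodes, and let $H\ge1$ be the total weight of the edges leaving $S$.

Every chosen walk that uses an edge inside $U$ is closed or ends outside $U$. It leaves $S$ at least as often as it enters. Thus the edges from $U\setminus S$ to $S$ have total weight at most $H$.

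Balance gives $\pi_tH\le\pi_{t+1}H+J$, so $\pi_t-\pi_{t+1}\le J$. Summing over $t$ proves the fact.

### E.4 Conclusion

Let $\pi^*=\max_{z\in Z}\pi_z$. We show by induction on $j=|Z(v)|$ that

$$n^{-9j}\pi_z\le\pi_v\le n^{9j}\pi^*\qquad\text{for all }v\notin Z\text{ and }z\in Z(v). \tag{12}$$

Let $U$ be the class of $v$. Every edge entering $U$ comes from $Z$ or from a class with a smaller set. Hence $J\le n\cdot4n^6\cdot n^{9(j-1)}\pi^*$, and (iii) gives the upper bound.

For the lower bound, use (ii) to choose a source in $U$ that contains a minimizer. Take a directed path from $z$ to this source with no other node in $Z$. Let $(u,x)$ be its first edge entering the source.

This edge is not level. So either $u=z$, or $z\in Z(u)\subsetneq Z(v)$. In both cases $\pi_u\ge n^{-9(j-1)}\pi_z$. By (11) and (i),

$$\pi_v\ge\pi_u/(12n^6)\ge n^{-9j}\pi_z.$$

This proves (12).

Now take a simple directed path from a node of $Z$ attaining $\pi^*$ to an arbitrary node. Cutting it at the nodes of $Z$ gives at most $k$ pieces. By (11) and (12), the value of $\pi$ drops by a factor of at most $n^{9(k+1)}$ along each piece. Together with the upper bound in (12), this gives

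$$\pi_{\max}/\pi_{\min}\le n^{9k(k+2)}.$$

Since $\nu_{\max}\le4n^6\pi_{\max}$ and $\varphi_{\min}\ge\pi_{\min}$, Lemma 3.1(d) yields $\chi\le8n^{8+9k(k+2)}$. The theorem follows from (10). □
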